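# Sharp Goal-Size Limits for Stochastic Nonholonomic Systems With and Without Predicate Erosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate erosion certifies a signal temporal logic (STL) task for a stochastic system by shrinking each goal by a probabilistic reachable tube. We ask for the smallest goal that erosion can certify with any controller, and for the smallest goal that can be reached at all. We treat reach-avoid tasks whose goal is a ball in the full state. The system is driftless and bracket generating, of dimension at least three, with inputs bounded by $\bar u$ and additive nondegenerate noise of size $\sigma$. We determine both radii up to constant factors when $\nu=\sigma^2/\bar u$ is small, the horizon is long enough, and the scaled horizon and inverse risk are at most polynomial in $1/\nu$. The first radius is governed by the degree of nonholonomy. The second is governed by the growth vector: the best policy finds the goal at the rate of a Brownian motion on a flat torus with sides $\nu^{w_i/(2w_i-1)}$, where the $w_i$ are the nonholonomic weights. For the unicycle, the two radii scale as $\sigma^{4/3}$ and $\sigma^{10/3}$.

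**Index Terms.** Nonholonomic motion planning, stochastic control, signal temporal logic, probabilistic reachable tubes.

## I. Introduction

Many robotic tasks ask that a goal be visited before a deadline while obstacles are avoided. In STL [2], such a task combines an *eventually* operator with an *always* operator. Under Brownian noise and bounded inputs it can only be met with high probability, and it becomes infeasible once the goal is too small. The critical size measures how precisely the robot can dock or align.

A tractable approach is to bound the deviation from a nominal plan by a probabilistic reachable tube (PRT), and to plan against predicates tightened by that tube [3], [4]. Ma, Liu, Chou and Chen [1] develop this *predicate erosion* for continuous-time nonlinear systems and general STL formulas. They test it on a legged robot modeled as a unicycle with additive noise. For a given contraction rate and metric, tight tubes are available [4]–[6], and their radius is proportional to the noise level $\sigma$. These bounds concern a given closed loop. They do not say how thin a tube the best bounded feedback can produce, or whether smaller goals can be reached by other means.

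Classical results answer related questions. For an isotropic, fully actuated robot, comparison theorems reduce the problem to one dimension [7]. For uncontrolled diffusions, the time to find a small target is the subject of narrow escape theory [8], and resetting can shorten it [9]. For noise-free nonholonomic systems, the ball-box theorem gives the cost of small displacements [10], [11] and underlies complexity estimates for motion planning [12]. The same geometry governs tube estimates for diffusions whose noise enters along bracket-generating fields [13]. In our problem the noise acts in every direction, and only the feedback is nonholonomic. To our knowledge, neither critical goal size was known in this case.

We consider driftless bracket-generating systems in dimension $n\ge3$, with additive nondegenerate noise and a full-state goal ball. Write $\bar u$ for the input bound, $T$ for the horizon, $\delta$ for the risk, and $\nu=\sigma^2/\bar u$. In the small-$\nu$ regime (3) below, we prove the following.

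- **The limit of erosion.** Over all controllers and all tubes, the smallest certifiable goal has radius of order $(\nu\log(1/\delta))^{s/(2s-1)}$, where $s$ is the degree of nonholonomy (Theorem 1).
- **The limit of feedback.** The smallest reachable goal is given, up to constants, by an explicit formula in the nonholonomic weights (Theorem 2). It is always smaller than the limit of erosion by a power of $\nu$.
- **A policy of optimal order.** The robot rests while it is inside a small box. When it leaves, it cancels a lattice vector by an open-loop maneuver.

Section II states the problem, and Section III treats erosion. Section IV bounds the reaching probability of every policy, and Section V constructs a matching policy. Section VI gives examples.

*Notations.* $\|\cdot\|$ is the Euclidean norm and $\oplus$ the Minkowski sum. Positive constants $c,C$ may change from line to line. They depend only on the data $(F,G,\mathcal S,x_0,x_g)$ of Section II. We write $a\asymp b$ for $cb\le a\le Cb$, and $o(1)$ refers to $\nu\to0$.

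## II. Problem Formulation

### A. Dynamic Model

Consider
$$
dX_t=F(X_t)u_t\,dt+\sigma G\,dW_t,\qquad X_0=x_0,\qquad \|u_t\|\le\bar u, \tag{1}
$$
where $X_t\in\mathbb R^n$, $F=[f_1,\dots,f_p]$, and $W$ is an $n$-dimensional Brownian motion. A *policy* is any progressively measurable input that obeys the bound. Memory and randomization are allowed. Let $\mathcal S$ be a closed safe set and $x_g\ne x_0$ a goal state.

**Assumption 1.** We have $n\ge3$, the matrix $G$ is constant and invertible, and the $f_i$ are smooth and globally Lipschitz. The interior of $\mathcal S$ is connected and contains $x_0$ and $x_g$. At each of its points, the $f_i$ and their iterated Lie brackets span $\mathbb R^n$.

Let $D^j$ be the span at $x_g$ of the brackets of length at most $j$, with $D^0=\{0\}$. The *weights* $w_1\le\dots\le w_n$ are defined by $w_i=j$ for $\dim D^{j-1}<i\le\dim D^j$. The *degree of nonholonomy* is $s=w_n$. The goal may be a singular point of the system.

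### B. Specification and Erosion

The task is
$$
\varphi_r=\lozenge_{[0,T]}\big(\|x-x_g\|\le r\big)\ \wedge\ \square_{[0,T]}\big(x\in\mathcal S\big). \tag{2}
$$
A trajectory satisfies $\varphi_r$ if it visits the goal ball at some time in $[0,T]$ and lies in $\mathcal S$ throughout.

**Definition 1 (Erosion certificate).** A certificate for $\varphi_r$ at risk $\delta$ consists of a policy, a deterministic curve $x_t$, and deterministic sets $E_t$ such that:

1. with probability at least $1-\delta$, $X_t-x_t\in E_t$ for all $t\le T$;
2. $x_t\oplus E_t\subset\mathcal S$ for all $t\le T$;
3. $x_t\oplus E_t$ lies in the goal ball for some $t\le T$.

The first condition says that $E_t$ is a PRT. The other two say that $x_t$ satisfies the eroded formula of [1, Theorem 1]. We allow tubes of any shape, obtained by any method.

### C. The Smallest Goal

**Problem 1.** Determine the infimum $r_{\rm ero}$ of the radii for which $\varphi_r$ has a certificate at risk $\delta$. Determine also the infimum $r_{\rm opt}$ of the radii for which some policy satisfies $\varphi_r$ with probability at least $1-\delta$.

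Put $\nu=\sigma^2/\bar u$ and $L=\log(1/\delta)$. Fix any $\gamma\ge1$. We work throughout under Assumption 1, in the regime
$$
\nu\le\nu_0,\qquad \nu^\gamma\le\delta\le\tfrac12,\qquad C_0L\le\bar uT\le\nu^{-\gamma}. \tag{3}
$$
Here $C_0$ is a sufficiently large constant. The threshold $\nu_0$ is sufficiently small, and it is the only constant that also depends on $\gamma$.

## III. The Smallest Goal Certified by Erosion

### A. Local Coordinates and Scales

Replace $t$ by $\sigma^2t$ and make an affine change of state. The system becomes
$$
dX_t=\nu^{-1}F(X_t)v_t\,dt+dW_t,\qquad\|v_t\|\le1, \tag{4}
$$
with goal state $0$ and horizon $\tau=\sigma^2T$, where $C_0L\nu\le\tau\le\nu^{1-\gamma}$. After a rotation, $D^j$ is spanned by the coordinate axes with $w_i\le j$. Using goal balls in these coordinates changes both radii by bounded factors, so all proofs are written for (4).

The *length* of an input is $\nu^{-1}\int\|v_t\|dt$. Let $d(x)$ be the infimum of the lengths that steer the noise-free system from $x$ to $0$. With $\mu=2\cdot s!$, put
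$$
N_j(z)=\Big(\sum_{w_i\le j}|z_i|^{\mu/w_i}\Big)^{1/\mu},\qquad N_0=0 .
$$
The next lemma collects the standard facts about privileged coordinates, including the ball-box theorem.

**Lemma 1 ([10], [11]).** There is a smooth chart $z=Z(x)$ near $0$, with $Z(0)=0$ and $DZ(0)=I$, such that
$$
cN_s(z)\le d(x)\le CN_s(z),\qquad \|\hat F_i(z)\|\le CN_s(z)^{w_i-1}. \tag{5}
$$
Here $\hat F_i(z)$ is the $i$th row of $DZ(x)F(x)$.

In time $\rho^2$, the noise moves each coordinate by about $\rho$. The input can move a coordinate of weight $j$ by about $(\rho^2/\nu)^j$. These agree at the scale
$$
\varepsilon_j=\nu^{j/(2j-1)},\qquad 1\le j\le s,
$$
and we put $\varepsilon_0=0$. Note that
$$
\nu\varepsilon_j^{1/j}=\varepsilon_j^2,\qquad \nu=\varepsilon_1\ll\dots\ll\varepsilon_s\ll\sqrt\nu, \tag{6}
$$
where each $\ll$ is a gap by a power of $\nu$.

We often use the following consequence of Gronwall's inequality. Under an input of bounded length, $X$ differs from a noise-free trajectory with the same input by at most $C$ times the sum of the initial gap and the largest Brownian increment.

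### B. Approach and Homing

Fix $\eta>0$ with $\{\|x\|\le3\eta\}\subset\mathcal S$. We first reduce the error by iterated open-loop steering, an idea used for robust stabilization in [14].

**Lemma 2 (Homing).** There are constants $\eta_0\in(0,\eta/2]$ and $C_1\ge1$ with the following property. Let $\varepsilon_s\le\rho\le\eta_0$ and $t\ge C_1\nu$. From any state of norm at most $\eta_0$, some policy achieves $\sup_{[0,t]}\|X\|\le\eta$ and $\|X_t\|\le\rho$, except with probability at most
$$
C\exp\!\big(-c(\rho/\varepsilon_s)^{2-1/s}\big)+C(t/\nu)e^{-c/\nu}.
$$
The same policy achieves both bounds when the noise is switched off.

*Proof.* Take $\eta_0$ small. By (5), any state of norm at most $\rho'\le\eta_0$ can be steered to $0$ without noise in time $C\nu\rho'^{1/s}$, inside the ball of radius $\eta/2$.

Put $\rho_m=\min(2^m\rho,\eta_0)$. Going backward from $t$, divide $[0,t]$ into stages $m=0,1,\dots$ of duration $C\nu\rho_{m+1}^{1/s}$. Merge the leftover time into the earliest stage. The stages with $\rho_{m+1}<\eta_0$ take total time $O(\nu)$. Hence, for large $C_1$, the earliest stage has $\rho_{m+1}=\eta_0$.

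At the start of stage $m$, round the state to a finite $c\rho_m$-net of the ball of radius $\rho_{m+1}$. Apply the input that steers the net point to $0$. Suppose the state was in that ball and the Brownian increments during the stage stay below $c\rho_m$. Then the state stays within $\rho_m$ of the noise-free path, so it ends in the ball of radius $\rho_m$.

The increment condition fails with probability at most $C\exp(-c\rho_m^{2-1/s}/\nu)$. Summing over the stages and using $\nu=\varepsilon_s^{2-1/s}$ gives the bound. ∎

By the Chow–Rashevskii theorem, a noise-free path joins $x_0$ to $0$ in the interior of $\mathcal S$. Fix $\eta_1\in(0,\eta_0]$ smaller than its clearance. The *approach phase* applies the input of this path in open loop. It takes time $O(\nu)$, and the state stays within $\eta_1$ of the path except with probability $Ce^{-c/\nu}$.

### C. The Limit of Erosion

**Theorem 1.** Under Assumption 1 and (3),
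$$
r_{\rm ero}\asymp\Big(\frac{\sigma^2}{\bar u}\log\frac1\delta\Big)^{s/(2s-1)}. \tag{7}
$$
The upper bound is attained with an ellipsoidal tube around the noise-free closed-loop trajectory.

*Proof. Upper bound.* Put $\rho=(C\nu L)^{s/(2s-1)}$ with $C$ large. Run the approach phase, and then the policy of Lemma 2 for the remaining time. By (3), both succeed with probability at least $1-\delta$.

Let $x_t$ be the noise-free closed-loop trajectory. Let $E_t$ be the ball of radius $\eta_1$ during the approach, of radius $2\eta$ afterwards, and of radius $2\rho$ at time $\tau$. This is a certificate for $\varphi_{3\rho}$.

*Lower bound.* A certificate for $\varphi_r$ gives a deterministic time $t$ with $\mathbb P(\|X_t\|>r)\le\delta$. For a small constant $c_0$, put
$$
\rho=(c_0\nu L)^{s/(2s-1)},\qquad \ell=\rho^{1/s}=o(1),\qquad t_0=\nu\ell .
$$
Then $\rho^2/t_0=c_0L$. We show that $\mathbb P(\|X_t\|>\rho)>\delta$ for every policy and every $t$. If $t<t_0$, this holds because $X_t$ is close to $x_0\ne0$ with probability $1-o(1)$.

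Let $t\ge t_0$, and let $\tilde W$ be the increment of $W$ from time $t-t_0$. Suppose that $\|X_t\|\le\rho$ and $\sup_{[t-t_0,t]}\|\tilde W\|\le\rho/\sqrt\ell$. Let $y$ be the noise-free trajectory that has the realized input and ends at $y_t=0$. On $[t-t_0,t]$ the input has length at most $\ell$. By (5),
$$
\|y_{t-t_0}\|\le C\ell,\qquad |Z_n(y_{t-t_0})|\le C\rho .
$$
Gronwall's inequality, applied backward, gives $\|X-y\|\le C\rho/\sqrt\ell$ on this interval. Substituting into the integral equation for $X-y$ yields
$$
X_{t-t_0}-y_{t-t_0}=-\tilde W_t+O(\rho).
$$
Since $DZ(0)=I$ and $\rho^2/\ell\le\rho$, Taylor's formula gives
$$
|\tilde W_{t,n}+Z_n(X_{t-t_0})|\le C_2\rho ,
$$
with $C_2$ independent of $c_0$.

Extend $Z_n$ by zero outside the chart. The variable $\tilde W_{t,n}$ is centered Gaussian with variance $t_0$ and is independent of $X_{t-t_0}$. Among intervals of a given length, the centered one has the largest Gaussian mass. Therefore, with $\mathcal N$ standard normal,
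$$
\mathbb P(\|X_t\|>\rho)\ge\mathbb P\big(|\mathcal N|>C_2\sqrt{c_0L}\big)-2n\,e^{-c_0L/(2n\ell)} .
$$
We have $\mathbb P(|\mathcal N|>x)\ge e^{-x-x^2/2}$ and $L\ge\log2$. So the first term is at least $\sqrt\delta\ge\sqrt2\,\delta$ when $c_0$ is small. The second is at most $\delta/4$ when $\nu$ is small. ∎

**Remark 1.** The lower bound uses only that erosion fixes the time of the visit in advance. The formula (2) allows that time to depend on the noise.

## IV. A Bound on the Reaching Probability of Every Policy

Define
$$
h(r)=r^2\prod_{i=1}^n\max\Big\{1,\frac{\varepsilon_{w_i}}r\Big\}. \tag{8}
$$
We will see that $h(r)$ is the time needed to find a small goal of radius $r$. Let $k_j$ be the number of weights larger than $j$. For $0\le j<s$, the function $h(r)$ is proportional to $r^{2-k_j}$ between $\varepsilon_j$ and $\varepsilon_{j+1}$.

At these scales, noise dominates the input in $k_j$ coordinates. We build a radial barrier of effective dimension $k_j$ for each range of scales, in the spirit of [15], and then join the barriers.

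### A. Barriers on One Range of Scales

In the chart of Lemma 1, the generator of (4) under the input $v$ is
$$
\mathcal L^v=\nu^{-1}\sum_i(\hat F_iv)\,\partial_i+b^0\cdot\nabla+\tfrac12\operatorname{tr}(\Sigma\nabla^2),\qquad b^0=O(1),\quad\Sigma=I+O(\|z\|).
$$

**Definition 2 (Barrier).** A function on an open set is a *barrier* if, near each point, it is the minimum of finitely many $C^2$ functions $\phi$ that satisfy $\mathcal L^v\phi\le0$ for all $\|v\|\le1$.

For $0\le j\le s$ and a small constant $\kappa$, put
$$
a_j=\sum_{w_i>j}z_i^2,\qquad b_j=\kappa\nu N_j,\qquad R_j^2=\max\Big\{a_j,\frac{a_j+b_j}2\Big\}.
$$
The sublevel sets of $R_j$ used below shrink to $0$ with $\nu$, so they lie in the chart. Setting the coordinates of weight above $j$ to zero and using (5) gives
$$
\|\hat F_i\|\le C\big(N_j^{w_i-1}+\sqrt{a_j}\big), \tag{9}
$$
with the convention $0^0=1$.

We first estimate $b_j$. Suppose $j\ge1$ and $\nu N_j\ge\max(\varepsilon_j^2,a_j)$. Then $\nu\le N_j^{2j-1}$ and $\sqrt{a_j}\le N_j^j$. Hence $\|\hat F_i\|\le CN_j^{w_i-1}$ for $w_i\le j$. By homogeneity, $|\partial_iN_j|\le CN_j^{1-w_i}$ and $\|\nabla^2N_j\|\le CN_j^{1-2j}$. It follows that $|\mathcal L^vb_j|\le C\kappa$ and $\|\nabla b_j\|^2\le C\kappa b_j$, with $C$ independent of $\kappa$. Fix $\kappa\le1/4$ so that
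$$
|\mathcal L^vb_j|\le\tfrac1{20},\quad\|\nabla b_j\|^2\le\tfrac1{20}b_j\qquad\text{where }\nu N_j\ge\max(\varepsilon_j^2,a_j). \tag{10}
$$

**Lemma 3.** For each $M>1$ there is $\Lambda>0$ such that the following holds for small $\nu$ and $0\le j<s$. With
$$
g_j(\omega)=\int_\omega^M y^{1-k_j}e^{\Lambda y}\,dy,
$$
the function $g_j(R_j/\varepsilon_{j+1})$ is a barrier on $\{\varepsilon_j<R_j<M\varepsilon_{j+1}\}$.

*Proof.* Drop the index $j$ from $a,b,k$, and let constants depend on $M$. Since $g_j$ decreases, our function is the minimum of two functions of the form $g_j(\sqrt Q/\varepsilon_{j+1})$. It suffices to treat each near the set where it attains the minimum:

- (A) $Q=a$, on $\{b<2a\}$;
- (B) $Q=(a+b)/2$, on $\{a<\frac{11}{10}b\}$.

In both cases we may assume $\varepsilon_j<\sqrt Q<M\varepsilon_{j+1}$. Put $\omega=\sqrt Q/\varepsilon_{j+1}$ and $S=\nabla Q^{\mathsf T}\Sigma\nabla Q$. The function $\psi(Q)=g_j(\omega)$ satisfies $\psi'<0$ and $\psi''/\psi'=(\Lambda\omega-k)/(2Q)$. So we must prove
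$$
\mathcal L^vQ\ge\frac S{4Q}(k-\Lambda\omega). \tag{11}
$$

In both cases $a,b\le2Q$, so $N_j\le CQ/\nu$. By (6), both $\|z\|$ and $a/\nu$ are at most $o(1)\,\omega$. Since $\varepsilon_{j+1}^{2j+1}=\nu^{j+1}$, we also have
$$
\sqrt Q\,N_j^j/\nu\le C\omega^{2j+1}\le C\omega .
$$
Applying (9) to the coordinates with $w_i>j$ gives
$$
\mathcal L^va\ge k-C\|z\|-\frac{C\sqrt a}\nu\big(N_j^j+\sqrt a\big)\ge k-o(1)\,\omega-C\omega\sqrt{a/Q}. \tag{12}
$$

In case (A), $S/(4Q)=1+o(1)\,\omega$ and $\mathcal L^vQ\ge k-C\omega$. This gives (11) for large $\Lambda$.

In case (B), we have $j\ge1$ and $\nu N_j\ge4b\ge\max(Q,a)$, so (10) applies. The gradients of $a$ and $b$ are orthogonal, so $\|\nabla Q\|^2=a+\|\nabla b\|^2/4$. As $a\le1.05\,Q$, we get
$$
a/2\le S\le1.2\,Q .
$$
Young's inequality and $\omega\le M$ give $C\omega\sqrt{a/Q}\le\frac1{10}+C'\omega a/Q$. With (10), (12) and $k\ge1$, this yields
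$$
\mathcal L^vQ\ge0.4\,k-C'\omega a/Q .
$$
The right side of (11) is at most $0.3\,k-\Lambda\omega a/(8Q)$. So (11) holds for $\Lambda\ge8C'$. ∎

### B. Joining the Scales

**Proposition 1.** Let $\nu$ be small, $r\le\varepsilon_s$ and $h(r)\ge\nu$. Under every policy for (4),
$$
\mathbb P\big(\|X_t\|>r\text{ for all }t\le\tau\big)\ge e^{-C\tau/h(r)} .
$$

*Proof. Step 1: overlaps.* Let $1\le j\le s$. Each of the bounds $R_{j-1}=O(\varepsilon_j)$ and $R_j=O(\varepsilon_j)$ is equivalent to
$$
z_i=O\big((\varepsilon_j^2/\nu)^{w_i}\big)\ \text{ for }w_i\le j,\qquad z_i=O(\varepsilon_j)\ \text{ for }w_i\ge j .
$$
The two conditions agree for $w_i=j$, by (6). So there are constants $A\ge2$ and $M>1$ such that
$$
R_{j-1}\le\varepsilon_j\Rightarrow R_j<A\varepsilon_j,\qquad R_j\le2A\varepsilon_j\Rightarrow R_{j-1}<M\varepsilon_j . \tag{13}
$$
We use Lemma 3 with this $M$. For small $\nu$, the shells $\mathcal H_j=\{A\varepsilon_j\le R_j\le2A\varepsilon_j\}$ are disjoint and nested. On $\mathcal H_j$ we have $1<R_{j-1}/\varepsilon_j<M$.

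*Step 2: construction.* Put
$$
V_s=\big(1-R_s^2/(3A\varepsilon_s)^2\big)_+^3,
$$
extended by zero outside the chart. By (10), $\mathcal L^vV_s\le C/\varepsilon_s^2$ where $R_s>\varepsilon_s$. For $j=s,\dots,1$, define
$$
V_{j-1}=\alpha_{j-1}+\beta_{j-1}\,g_{j-1}(R_{j-1}/\varepsilon_j).
$$
Here $\alpha_{j-1}$ is the value of $V_j$ at $R_j=2A\varepsilon_j$. The coefficient $\beta_{j-1}>0$ is chosen so that $\alpha_{j-1}+\beta_{j-1}g_{j-1}(1)$ is the value of $V_j$ at $R_j=A\varepsilon_j$. Thus $V_{j-1}>V_j$ on the outer boundary of $\mathcal H_j$, and $V_{j-1}<V_j$ on its inner boundary.

Define $V\ge0$ on $\mathbb R^n\setminus\{0\}$ as follows:

- $V=V_s$ outside $\mathcal H_s$;
- $V=\min(V_j,V_{j-1})$ on $\mathcal H_j$;
- $V=V_j$ between $\mathcal H_{j+1}$ and $\mathcal H_j$;
- $V=V_0$ inside $\mathcal H_1$.

Near each point, $V$ is a minimum of barriers and possibly $V_s$.

*Step 3: size on the goal.* The definitions give $\beta_{s-1}\asymp1$ and $\beta_{j-1}\asymp\beta_j(\varepsilon_j/\varepsilon_{j+1})^{2-k_j}$ for $1\le j<s$. Hence $\beta_j\asymp h(\varepsilon_{j+1})/\varepsilon_s^2$.

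The $\alpha_j$ increase inward, so $V\ge\alpha_{j-1}$ on $\{R_j\le2A\varepsilon_j\}$ for $j\ge1$. Consequently, for $j<s$ and positive $\rho\in[2A\varepsilon_j,\varepsilon_{j+1}/2]$,
$$
V\ge\beta_j\,g_j(\rho/\varepsilon_{j+1})\ge c\,h(\rho)/\varepsilon_s^2\qquad\text{on }\{R_j\le\rho\}. \tag{14}
$$
If $r\ge\varepsilon_j$, then (6) gives $R_j\le C_3r$ on the goal ball, for a constant $C_3\ge2A$. So (14) applies with $\rho=C_3r$ whenever $\varepsilon_j\le r\le\varepsilon_{j+1}/(2C_3)$.

Any other $r$ is within a constant factor below some $\varepsilon_j$. Here $j<s$, because $h(r)\ge\nu\gg\varepsilon_s^2$. We then enlarge $r$ to $\varepsilon_j$, which changes $h(r)$ by a bounded factor. In all cases,
$$
V\ge V^*:=c\,h(r)/\varepsilon_s^2\ge2\qquad\text{on the goal ball.}
$$

*Step 4: the probability bound.* Put $U=1-V/V^*$ on the open set $\{V<V^*\}$, which avoids the goal. Locally, $U$ is a maximum of positive $C^2$ functions $\phi$ with
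$$
\mathcal L^v\phi\ge-q\phi,\qquad q=C/h(r).
$$
Indeed, the pieces that come from barriers have $\mathcal L^v\phi\ge0$. The piece $1-V_s/V^*$ is at least $1/2$, and its generator is at least $-C/(V^*\varepsilon_s^2)$.

Let $\zeta$ be the exit time from this set. A maximum of submartingales is a submartingale. By Itô's formula and localization, $e^{q(t\wedge\zeta)}U(X_{t\wedge\zeta})$ is therefore a bounded submartingale on $[0,\tau]$. Now $U(x_0)=1$, $U\le1$, and $U=0$ at the exit. Hence $1\le e^{q\tau}\,\mathbb P(\zeta>\tau)$. ∎

## V. Feedback Motion Planning on a Lattice

We now match Proposition 1. The policy is event-triggered, like the impulse controller of [16], but its corrections take time and lead the robot away from the goal. We choose the corrections from a lattice, so that the state at rest is, modulo the lattice, nearly a Brownian motion.

### A. The Search Policy

Let
$$
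\Gamma=\prod_iP_i\mathbb Z,\qquad P_i=K\varepsilon_{w_i},
$$
with $K\ge1$ fixed below. For $\xi\in\Gamma$, (6) gives $\nu|\xi_i|^{1/w_i}\le\varepsilon_{w_i}|\xi_i|$. By (5), for small $\xi\in\Gamma$ the noise-free system can be steered from $Z^{-1}(\xi)$ to $0$ in time
$$
\Delta(\xi)=C_4\sum_i\varepsilon_{w_i}|\xi_i| ,
$$
where $C_4\ge1$ does not depend on $K$. Fix such an input and call it the *maneuver for $\xi$*. Note that $\Delta$ is a norm. Set
$$
A_0=4\log(4n),\qquad K=128nA_0C_4,\qquad\bar\rho=\varepsilon_s\log^2(1/\nu).
$$

Define the error $e$ by $e=X$ when no maneuver is running. At time $t'$ after the start of a maneuver with noise-free path $y$, put
$$
e=X-y_{t'}-\big(1-t'/\Delta(\xi)\big)(\xi-y_0).
$$

**Algorithm 1 (Search phase).** Start at local time $0$ from a state with $\|X\|\le\bar\rho/2$.

1. Apply zero input until $t_1=P_n^2$.
2. Afterwards, whenever no maneuver is running, apply zero input if $|X_i|<\frac34P_i$ for all $i$. Otherwise run the maneuver for a point $\xi\in\Gamma$ nearest to $X$.
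3. Stop at time $\nu$. Abort earlier if $\|e\|$ reaches $\bar\rho$.

Let $\lambda_t\in\Gamma$ be the sum of the vectors $\xi$ of the maneuvers started by time $t$, and put $Y=e+\lambda$.

**Lemma 4.** During the search phase, $Y$ is continuous and
$$
dY=\vartheta\,dt+dW,\qquad\|\vartheta\|\le C\bar\rho/\nu .
$$
Each maneuver has $\Delta(\xi)\le C\varepsilon_s\bar\rho=o(\nu)$, and $\|X\|=o(1)$ throughout.

*Proof.* When a maneuver starts, $e$ jumps by $-\xi$ and $\lambda$ by $\xi$. When it ends, neither jumps. We have $\|\xi\|\le2\bar\rho$, which bounds $\Delta(\xi)$. The maneuver therefore has length $o(1)$, so $y$ and $X$ remain $o(1)$.

At rest, $\vartheta=0$. During a maneuver,
$$
\vartheta=\nu^{-1}\big(F(X)-F(y)\big)v+(\xi-y_0)/\Delta(\xi).
$$
Now use $\|\xi-y_0\|\le C\|\xi\|^2$, $\|X-y\|\le C\bar\rho$ and $\Delta(\xi)\ge\nu\|\xi\|$. ∎

After an abort, we continue $Y$ by $dY=dW$.

A visit of $Y$ to the lattice is useful only if the robot is then at rest. The next lemma guarantees this on an event that involves only the increments of $Y$:
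$$
\mathcal G_t=\Big\{|Y_{t-u,i}-Y_{t,i}|\le\frac{P_i}8+\frac{A_0u}{P_i}\ \text{ for all }i\text{ and }0\le u\le t-t_1\Big\}.
$$

**Lemma 5.** Let $t\in[\nu/2,\nu]$. Suppose that there is no abort, that $\mathcal G_t$ holds, and that some $\lambda^*\in\Gamma$ satisfies $|Y_{t,i}-\lambda_i^*|\le P_i/16$ for all $i$. Then $X_t=Y_t-\lambda^*$.

*Proof.* Call $\lambda\in\Gamma$ *adjacent at lag $u$* if $|Y_{t-u,i}-\lambda_i|\le\frac34P_i$ for all $i$. In that case
$$
|\lambda_i-\lambda_i^*|\le\tfrac{15}{16}P_i+A_0u/P_i .
$$
The left side is either zero or at least $P_i$, so it is at most $16A_0u/P_i$. By the choice of $K$,
$$
\Delta(\lambda-\lambda^*)\le u/8 . \tag{15}
$$

Suppose a maneuver is running at time $t$. Consider the maximal chain of back-to-back maneuvers that ends with this one. Let their starting times be $t-u_1>\dots>t-u_J$, let their durations be $\Delta_1,\dots,\Delta_J$, and put $u_0=0$. Then $\Delta_m\ge u_m-u_{m-1}$.

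The value of $\lambda$ just after maneuver $m$ starts is adjacent at lag $u_m$. For $m<J$, its value just before is adjacent at lag $u_{m+1}$. So (15) gives $\Delta_m\le u_{m+1}/4$ for $m<J$.

We claim that $u_{m-1}\le u_m/2$ for $1\le m\le J$. This is clear for $m=1$. If it holds for some $m<J$, then $u_m/2\le\Delta_m\le u_{m+1}/4$, so it holds for $m+1$. In particular,
$$
\Delta_J\ge u_J/2 .
$$

On the other hand, $\Delta_J\le u_J/4$. If the chain began at $t_1$, this follows from Lemma 4 and $u_J\ge\nu/4$. Otherwise it began at the end of a period of rest. Then both the old and the new value of $\lambda$ are adjacent at lag $u_J$, and (15) applies.

The two bounds force $\Delta_J=0$, which is impossible because every maneuver has $\xi\ne0$. So the robot is at rest at time $t$. Then $\lambda_t$ is adjacent at lag $0$, and (15) gives $\lambda_t=\lambda^*$. ∎

### B. The Success Probability of One Search

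**Proposition 2.** Let $\nu$ be small, $r\le\varepsilon_s$ and $\nu\le h(r)\le\nu^{1-\gamma}$. Conditionally on the past, a search phase visits $\{\|x\|\le r\}$ with probability at least $c\nu/h(r)$.

*Proof.* By Girsanov's theorem, $Y$ is a Brownian motion on $[0,\nu]$ under an equivalent measure $\mathbb Q$. We first work under $\mathbb Q$ and use the standard second-moment method for hitting probabilities [17]. Put
$$
r_i=\min\Big\{\frac r{\sqrt n},\frac{P_i}{16}\Big\},\qquad \mathcal B=\prod_i[-r_i,r_i],\qquad p_0=\prod_i\frac{2r_i}{P_i}\asymp\frac{r^2}{h(r)},
$$
and
$$
\Xi=\int_{\nu/2}^\nu\mathbf 1\{Y_t\in\mathcal B+\Gamma\}\,\mathbf 1_{\mathcal G_t}\,dt .
$$
By Lemma 5, the goal is visited if $\Xi>0$ and there is no abort.

*First moment.* Since $t_1\ge P_i^2$ for all $i$, the law of $Y_{t_1}$ modulo $\Gamma$ dominates $2^{-n}$ times the uniform law. At the cost of this factor in $\mathbb Q(\Xi>0)$, we may take it to be uniform. Then $Y_t$ modulo $\Gamma$ is uniform and independent of the increments after $t_1$, and hence of $\mathcal G_t$.

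A scalar Brownian motion crosses the line $P_i/8+A_0u/P_i$ with probability $e^{-A_0/4}$. By time reversal, $\mathcal G_t$ has probability at least $1-2ne^{-A_0/4}=1/2$. Thus $\mathbb E\,\Xi\ge\nu p_0/4$.

*Second moment.* A Gaussian density of variance $u$, wrapped with period $P_i$, is at most $P_i^{-1}+u^{-1/2}$. From any starting point, the probability of lying in $\mathcal B+\Gamma$ after time $u$ is therefore at most $Cp_0h(\sqrt u)/u$. By the Markov property,
$$
\mathbb E\,\Xi^2\le\nu p_0\Big(r^2+Cp_0\int_r^{\sqrt\nu}h(\rho)\frac{d\rho}\rho\Big).
$$
We split the integral into three ranges.

- For $\rho\le\varepsilon_{w_{n-2}}$, the function $\rho h(\rho)$ is nonincreasing. This range contributes at most $h(r)$.
- For $\varepsilon_{w_{n-2}}\le\rho\le\varepsilon_s$, we have $h(\rho)\le\varepsilon_s^2$. This range contributes at most $\varepsilon_s^2\log(1/\nu)\le\nu$.
- For $\rho\ge\varepsilon_s$, we have $h(\rho)=\rho^2$. This range contributes at most $\nu$.

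Hence $\mathbb E\,\Xi^2\le C\nu p_0r^2$. The Cauchy–Schwarz inequality gives
$$
\mathbb Q(\Xi>0)\ge c\nu p_0/r^2\ge c\nu/h(r)\ge c\nu^\gamma .
$$

*Aborts.* An abort requires $Y$ to move by $\bar\rho/2$ during $[0,t_1]$ or during one maneuver. Each of these intervals has length at most $C\varepsilon_s\bar\rho$. Covering $[0,\nu]$ by windows of that order of length gives
$$
\mathbb Q(\text{abort})\le C\nu^{-1}e^{-c\log^2(1/\nu)}=o(\nu^\gamma).
$$
So the event $\mathcal A=\{\Xi>0,\text{ no abort}\}$ has $\mathbb Q(\mathcal A)\ge c\nu/h(r)$.

*Return to $\mathbb P$.* By Lemma 4,
$$
\int_0^\nu\|\vartheta\|^2dt\le\mathcal E:=C\nu^{1/(2s-1)}\log^4(1/\nu).
$$
The $q$th moment of $d\mathbb Q/d\mathbb P$ is therefore at most $e^{q(q-1)\mathcal E/2}$. Hölder's inequality with $q=1/\mathcal E$ gives $\mathbb Q(\mathcal A)\le e^{1/2}\,\mathbb P(\mathcal A)^{1-\mathcal E}$. Since $\mathbb Q(\mathcal A)\ge c\nu^\gamma$ and $\mathcal E\log(1/\nu)\to0$, we obtain $\mathbb P(\mathcal A)\ge\mathbb Q(\mathcal A)/2$ for small $\nu$. ∎

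### C. The Limit of Feedback

For $0\le m\le n$, sum over the $m$ largest weights to define
$$
q_m=\sum_{i=n-m+1}^n\frac{w_i}{2w_i-1}.
$$

**Theorem 2.** Under Assumption 1 and (3),
$$
r_{\rm opt}\asymp\max_{3\le m\le n}\left[\frac{\log(1/\delta)}{\sigma^2T}\Big(\frac{\sigma^2}{\bar u}\Big)^{q_m}\right]^{1/(m-2)} . \tag{16}
$$

*Proof.* We have $h(r)=\max_{0\le m\le n}r^{2-m}\nu^{q_m}$. For $r\le\varepsilon_s$, the terms with $m\le2$ are at most $\varepsilon_s^2<\nu$. So for $H\ge\nu$, the equation $h(r)=H$ has a unique solution in $(0,\varepsilon_s]$, namely
$$
r(H)=\max_{3\le m\le n}(\nu^{q_m}/H)^{1/(m-2)} .
$$
The right side of (16) is $r(\tau/L)$. Multiplying $H$ by a constant changes $r(H)$ by a bounded factor.

*Lower bound.* Take $H=2C\tau/L\ge\nu$, with $C$ from Proposition 1. Every policy misses the goal of radius $r(H)$ with probability at least $\sqrt\delta>\delta$.

*Upper bound.* Let $r=r(H)$ with $\nu\le H\le\nu^{1-\gamma}$. Run the approach phase. Then, until time $\tau$, alternate a homing phase and a search phase. For homing, use Lemma 2 with $t=C_1\nu$ and $\rho=\bar\rho/2$. By Lemma 4, each search stays in the ball of radius $\eta_0$, so the next homing phase can begin.

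There are at most $\nu^{-\gamma}+1$ homing phases, and each fails with probability at most $Ce^{-c\log^2(1/\nu)}$. So the approach and all homing phases succeed except with probability at most $\nu^\gamma/2\le\delta/2$.

When they succeed, the robot stays in $\mathcal S$ and completes at least $c\tau/\nu$ searches, provided $C_0$ is large. By Proposition 2, the total failure probability is at most
$$
\delta/2+e^{-c_1\tau/H}
$$
for a constant $c_1\le1$. Take $H=c_1\tau/(2L)$, which lies in $[\nu,\nu^{1-\gamma}]$ by (3) when $C_0\ge2/c_1$. The failure probability is then at most $\delta/2+\delta^2\le\delta$. ∎

**Corollary 1.** Under Assumption 1 and (3),
$$
r_{\rm opt}\le C\,\nu^{1/((2s-1)(n-2))}\,r_{\rm ero}.
$$

*Proof.* We have $\nu^{q_m}\le\varepsilon_s^m$ and $\tau/L\ge\nu$. So each term in (16) is at most $\varepsilon_s(\varepsilon_s^2/\nu)^{1/(n-2)}$. Theorem 1 gives $\varepsilon_s\le Cr_{\rm ero}$. ∎

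## VI. Examples

### A. The Unicycle

The planning model for the legged robot in [1] has $f_1=(\cos\theta,\sin\theta,0)^{\mathsf T}$, $f_2=(0,0,1)^{\mathsf T}$, and a constant invertible noise matrix. Its weights are $(1,1,2)$. For a goal in position and heading, in the regime (3),
$$
r_{\rm ero}\asymp\frac{\sigma^{4/3}\log^{2/3}(1/\delta)}{\bar u^{2/3}},\qquad r_{\rm opt}\asymp\frac{\sigma^{10/3}\log(1/\delta)}{\bar u^{8/3}\,T}.
$$
As $\sigma\to0$, the first radius already improves on the order $\sigma$ given by a fixed contraction rate and metric. A longer horizon does not change its order, whereas the second radius falls like $1/T$.

### B. Other Growth Vectors

The table gives the orders as $\sigma\to0$, with $\bar u,T,\delta$ fixed and $\bar uT\ge C_0L$.

| System | Weights | $r_{\rm ero}$ | $r_{\rm opt}$ | Maximizing $m$ |
|---|---|---|---|---|
| Fully actuated point in $\mathbb R^3$ | $1,1,1$ | $\sigma^2$ | $\sigma^4$ | 3 |
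| Unicycle | $1,1,2$ | $\sigma^{4/3}$ | $\sigma^{10/3}$ | 3 |
| Unicycle with one trailer | $1,1,2,3$ | $\sigma^{6/5}$ | $\sigma^{34/15}$ | 4 |
| Ball rolling on a plane (in a chart) | $1,1,2,3,3$ | $\sigma^{6/5}$ | $\sigma^{26/15}$ | 3 |

The last two systems have the same erosion exponent and different optimal exponents. For the rolling ball the maximum in (16) occurs at $m<n$. There, feedback alone places the two directly actuated coordinates within the goal, and the search takes place in the other three.

## VII. Conclusion

For driftless bracket-generating systems with additive nondegenerate noise, in the regime (3), we found the order of the smallest full-state goal that erosion can certify and of the smallest one that can be reached. Erosion loses a power of $\sigma^2/\bar u$ because it fixes the time of the visit in advance. A lattice policy recovers this loss, and no policy improves on it by more than a constant factor in the radius.

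We have not computed the constants or the threshold $\nu_0$. The upper bounds also apply to goals that constrain only position, as in the experiments of [1], but we claim no lower bounds for such goals. Systems with drift, state-dependent noise or degenerate noise are not covered.
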